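\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks[4]

\begin{document}

\title{Exact Limits of the Myopic Policy for Restless Multiarmed Bandits with Imperfect Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scheduling of $N$ independent hidden Markov projects with identical dynamics, one of which is worked on and noisily observed in each slot. For totally positive projects whose information states stay ordered, Wang showed that the myopic policy is optimal under a reward separation inequality, and conjectured that the inequality is unnecessary. We prove that it is instead an exact computational threshold. If it is weakened by any factor $\theta<1$, the myopic policy can fail with only four states, and deciding whether it is optimal becomes PSPACE-complete for two projects. We then remove the order assumptions as well, and determine the best guarantee available in polynomial time. For every $N\ge2$, the myopic policy earns at least $1/N$ of the optimum, and approximating the optimum to any larger constant fraction is NP-hard. With perfect observation and fixed $N$, the problem can be solved exactly in polynomial time.
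\end{abstract}

\section{Introduction}

Take $N$ independent projects, each a Markov chain on $X$ states with the same known transition matrix. In every slot a scheduler works on one project, earns a reward determined by its state, and receives a noisy measurement of it. All projects keep moving whether or not they are scheduled, so an action changes only what the scheduler earns and learns. This model of opportunistic channel access is a special restless multi-armed bandit (RMAB)~\cite{Whittle88}. The obvious rule for it is the myopic policy, which picks the largest expected immediate reward.

The usual reason for settling for such a rule is that the general RMAB is PSPACE-hard~\cite{PT99}, as is the general partially observed Markov decision process~\cite{PT87}. Both reductions let the actions control the transitions, so neither applies to the present model. Work on the model has followed two lines; see~\cite{NinoMora} for a survey. One designs approximation algorithms, such as the $(2+\epsilon)$-approximation of Guha, Munagala and Shi~\cite{GMS10} for perfectly observed two-state projects. The other seeks conditions under which the myopic policy is exactly optimal.

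For \emph{two states}, Zhao, Krishnamachari and Liu~\cite{Zhao08} proved optimality for two channels, and Ahmad \emph{et al.}~\cite{Ahmad09} proved it for any number of positively correlated channels. With sensing errors, and under restrictions on the parameters, optimality was obtained for two channels in~\cite{LZK10} and for more channels in~\cite{LWZ}.

For \emph{many states}, Ouyang and Teneketzis~\cite{OT14} treated perfect observation and Wang~\cite{Wang16} treated imperfect observation. Both papers use two kinds of hypotheses. The first keeps the information states ordered, so that there is always a best project. The second requires the rewards of neighboring states to be far enough apart. Wang attributed the second hypothesis to the method of proof and conjectured that it can be dropped~\cite[Sec.~III-E]{Wang16}. We ask what can be achieved, by any efficient policy, when these hypotheses are removed in turn.

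\subsection{Contribution of the Paper}
Multiply the right side of Wang's separation inequality by $\theta$, so that $\theta=1$ is the original condition. Our results are as follows.
\begin{itemize}
\item The conjecture is false. For every $\theta<1$, a four-state example satisfies the weakened inequality and all of Wang's other assumptions, and its myopic policy is not optimal (Theorem~\ref{thm:counter}). What survives is a guarantee of $\theta$ times the optimum (Theorem~\ref{thm:guarantee}).
\item The value $\theta=1$ is a computational threshold. For every $\theta<1$, deciding whether the myopic policy is optimal is PSPACE-complete, even for two totally positive projects that remain ordered under every policy (Theorem~\ref{thm:pspace}). Unless $\mathrm{P}=\mathrm{PSPACE}$, no efficiently checkable condition characterizes myopic optimality.
\item Without order assumptions, the best polynomial-time guarantee is exactly $1/N$ for every fixed $N\ge2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The myopic policy attains it (Theorem~\ref{thm:approx}). With $M$ projects per slot the answer is $M/N$ (Theorem~\ref{thm:multi}).
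\end{itemize}
Theorems~\ref{thm:pspace} and~\ref{thm:approx} are the main results. The difficulty in both is that the scheduler cannot write into the state of a project. The first proof stores its choices in a likelihood ratio. The second makes a missed observation impossible to recover, so that keeping track of one project uses almost every slot.

\subsection{Organization}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:opt} establishes the threshold for ordered projects. Section~\ref{sec:ext} treats general projects and multiple plays, and Section~\ref{sec:con} concludes. The appendices prove the auxiliary statements.

\section{Problem Formulation}\label{sec:model}

Project $n\in\{1,\dots,N\}$ has state $s_t^{(n)}\in\{1,\dots,X\}$, initial distribution $x_0^{(n)}$ and transition matrix $A$. The projects are independent. In slot $t$ the scheduler chooses a project $u_t$ and earns $\beta^tR(s_t^{(u_t)})$, where $R$ is a nonnegative column vector and $0<\beta\le1$. It then sees a symbol drawn from row $s_{t+1}^{(u_t)}$ of a stochastic matrix $B=(b_{im})$. This is the timing used in~\cite{Wang16}. A policy chooses $u_t$ from the past actions and symbols, and its value is
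\[
J=\E\sum_{t=0}^T\beta^tR(s_t^{(u_t)}).
\]
We write $J^*$ for the optimal value. The horizon may be infinite if $\beta<1$.

In complexity statements, $\beta$ is any fixed rational number in $(0,1]$, $T$ is given in unary, and the other data are explicit tables of rationals. Our hard instances pay nothing after slot $T$, so their hardness carries over to the infinite discounted horizon.

\subsection{Information state}
Let $x_t^{(n)}$ be the conditional distribution of $s_t^{(n)}$ given the history. A prime denotes transposition, $e_i$ is the $i$th unit vector, and $B(m)=\mathrm{diag}(b_{1m},\dots,b_{Xm})$. An unscheduled project moves from $x$ to $A'x$. A scheduled project shows the symbol $m$ with probability $d(x,m)=\one'B(m)A'x$, and then moves to
\[
\Phi(x,m)=B(m)A'x/d(x,m).
\]
In either case the next information state has mean $A'x$.

For $\bx=(x^{(1)},\dots,x^{(N)})$ and finite $T$, the dynamic program is $V_{T+1}=0$ and
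\begin{equation}\label{eq:dp}
\begin{aligned}
G_t(\bx,u)&=\beta\,\E[V_{t+1}(\bx_{t+1})\mid \bx_t=\bx,\ u_t=u],\\
W_t(\bx,u)&=R'x^{(u)}+G_t(\bx,u),\qquad V_t(\bx)=\max_uW_t(\bx,u).
\end{aligned}
\end{equation}
If $B$ is the identity, each information state is determined by the time and outcome of the last observation of that project. There are then at most $(XT+1)^N$ joint states per slot, and~\eqref{eq:dp} takes polynomial time for fixed $N$.

\subsection{Myopic Policy}
\begin{definition}[MLR order and total positivity]
For probability vectors, $x\ge_r\tilde x$ in the monotone likelihood ratio (MLR) order if $x(i)\tilde x(j)\ge x(j)\tilde x(i)$ whenever $i>j$. A stochastic matrix is TP2 if all its $2\times2$ minors are nonnegative.
\end{definition}

We use three standard facts; see, e.g.,~\cite{Lovejoy87}.
\begin{proposition}\label{prop:mlr}
Let $x\ge_r\tilde x$.
\begin{enumerate}
\item $x$ stochastically dominates $\tilde x$. Equivalently, $x-\tilde x$ is a nonnegative combination of the vectors $e_{i+1}-e_i$.
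\item If $P$ is TP2, then $P'x\ge_rP'\tilde x$.
\item If $A$ and $B$ are TP2 and $m\ge\tilde m$, then $\Phi(x,m)\ge_r\Phi(\tilde x,\tilde m)$ whenever both are defined.
\end{enumerate}
\end{proposition}

\begin{definition}[Myopic policy]
The myopic policy schedules a project $\hat u_t$ maximizing $R'x_t^{(n)}$. It breaks ties in favor of a project that MLR-dominates all the others, if there is one, and then by index. Its value is $\hat J$.
\end{definition}

\section{Optimality}\label{sec:opt}

We first bound the effect of exchanging two projects. We then state the assumptions, prepare the reduction, and prove the three theorems on ordered projects.

\subsection{Value Function and its Properties}
In this subsection $A$ and $B$ are TP2, $R$ is nondecreasing, and $T$ is finite. By Proposition~\ref{prop:mlr}, every $A^kR$ is nondecreasing. Put
\[
F_t(\delta)=\sum_{k=1}^{T-t}\beta^k\delta'A^kR.
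\]
The next two lemmas are versions of~\cite[Lemmas 2 and 3]{Wang16} for the optimal value function. The exchange argument is Wang's.

\begin{lemma}\label{lem:sens}
Suppose that $\bx$ and $\tilde\bx$ differ only in project $l$, with $x^{(l)}\ge_r\tilde x^{(l)}$. Let $\delta=x^{(l)}-\tilde x^{(l)}$. For every $t\le T$ and every $u$,
\[
0\le G_t(\bx,u)-G_t(\tilde\bx,u)\le F_t(\delta),\qquad
0\le V_t(\bx)-V_t(\tilde\bx)\le\delta'R+F_t(\delta).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:sens}.
\end{proof}

\begin{lemma}\label{lem:exchange}
If $x^{(l)}\ge_rx^{(n)}$ and $\delta=x^{(l)}-x^{(n)}$, then $W_t(\bx,l)-W_t(\bx,n)\ge\delta'R-F_t(\delta)$.
\end{lemma}
\begin{proof}
Form $\tilde\bx$ by replacing $x^{(l)}$ with $x^{(n)}$. By symmetry, $G_t(\tilde\bx,l)=G_t(\tilde\bx,n)$. Lemma~\ref{lem:sens} gives $G_t(\bx,l)\ge G_t(\tilde\bx,l)$ and $G_t(\bx,n)\le G_t(\tilde\bx,n)+F_t(\delta)$. Now add the immediate rewards.
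\end{proof}

\subsection{Assumptions}
\begin{assumption}[Order]\label{as:order}\leavevmode
\begin{enumerate}
\item $A$ and $B$ are TP2, and $R$ is nondecreasing.
\item Under every policy, the $N$ information states in each slot are almost surely pairwise comparable in the MLR order.
\end{enumerate}
\end{assumption}

\begin{assumption}[$\theta$-separation]\label{as:sep}
For $1\le i<X$,
\begin{equation}\label{eq:sep}
(e_{i+1}-e_i)'R\ \ge\ \theta\sum_{k\ge1}\beta^k(e_{i+1}-e_i)'A^kR .
\end{equation}
\end{assumption}

We call such instances \emph{ordered} and \emph{$\theta$-separated}, respectively. In an ordered instance the myopic policy schedules an MLR-largest project.

\begin{remark}
Assumption~1 of~\cite{Wang16} has five items. The first two are the total positivity of $A$ and $B$. The next two are
\begin{gather}
\Phi(A'e_1,K)\ge_r(A')^2e_1\ge_r\Phi(A'e_X,K-1)\quad\text{for some symbol }K\ge2,\label{eq:W3}\\
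A'e_1\le_rx_0^{(1)}\le_r\dots\le_rx_0^{(N)}\le_rA'e_X.\label{eq:W4}
\end{gather}
Their purpose there is to keep the information states ordered, which we assume directly. The fifth item, the subject of the conjecture, is~\eqref{eq:sep} with $\theta=1$, with the series summed by diagonalizing $A$.
\end{remark}

\subsection{Properties}
It is convenient to let the parameters depend on time. In a \emph{time-varying instance}, the project scheduled in slot $t$ earns the undiscounted reward $w_t(i)\ge0$ if it is in state $i$. All states then move according to $A_t$, and the observation is drawn according to $B_t$.

\begin{proposition}\label{prop:clock}
Fix a rational $\theta\in(0,1]$. Suppose that every $A_t$ and $B_t$ is TP2, and that the vectors
\[
w_t\qquad\text{and}\qquad w_t-\theta\sum_{s=t+1}^TA_t\cdots A_{s-1}w_s
\]
are nondecreasing for every $t$. In polynomial time one can construct a $\theta$-separated instance satisfying Assumption~\ref{as:order}.1 that has the same information states, up to relabeling, and the same myopic policy. In each slot its discounted rewards differ from $w_t$ by a constant.
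\end{proposition}

Thus a clock can be stored in the state without losing total positivity or separation. We apply this to a version of the classical search for an object in one of two boxes~\cite{Stone75}.

A \emph{search instance} has two projects, each permanently bad or good. Project $n$ is good with probability $p_n\in(0,1)$. Slot $t$ pays a scalar $w_t>0$ if the scheduled project is good, and nothing otherwise. The observation consists of a fair coin $c_t$ and an answer, ACK or NAK. A bad project always answers NAK. A good project answers NAK with probability $\ell_t(c_t)\in(0,1]$.

Sorting the symbols by likelihood ratio makes $B_t$ TP2, and any two distributions on two states are comparable. Proposition~\ref{prop:clock} therefore turns a search instance into an ordered, $\theta$-separated instance whenever
\begin{equation}\label{eq:wsep}
w_t\ge\theta\sum_{s>t}w_s\qquad\text{for all }t.
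\end{equation}

\begin{proposition}\label{prop:search}
In a search instance it is both optimal and myopic to stay with a project after the first ACK. For a policy that does so, let $u_t$ be its action when all earlier answers were NAK, as a function of the earlier coins, and let $\bar u_t$ be the other project. Define masses by $m_1(0)=p_1(1-p_2)$, $m_2(0)=p_2(1-p_1)$ and
\[
m_{u_t}(t+1)=\ell_t(c_t)\,m_{u_t}(t),\qquad m_{\bar u_t}(t+1)=m_{\bar u_t}(t).
\]
The value of the policy is a constant minus the loss
\[
\mathcal L=\E\sum_{t=0}^Tw_t\,m_{\bar u_t}(t).
\]
Before the first ACK, the myopic policy schedules the project of larger mass.
\end{proposition}

Both propositions are proved in Appendix~\ref{ap:props}.

The source of hardness is a \emph{balancing game}, a variant of the subset-sum games in~\cite{FJ15}. It has two bins and $L$ rounds. Round $k$ comes with two vectors $v_k(0),v_k(1)$ of $I$ nonnegative integers. The player names a bin, a fair coin $c$ is then tossed, and $v_k(c)$ is added to that bin. The game is \emph{winnable} if some strategy makes the two final sums equal for every sequence of coins.

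\begin{lemma}\label{lem:game}
Deciding whether a balancing game is winnable is PSPACE-hard, even if all entries are at most $6$ and the first vectors are nonzero.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:game}.
\end{proof}

\subsection{Analysis of Optimality}
The case $\theta=1$ of the first theorem is Wang's optimality result for ordered instances.

\begin{theorem}\label{thm:guarantee}
If an instance is ordered and $\theta$-separated with $0<\theta\le1$, then $\hat J\ge\theta J^*$.
\end{theorem}
\begin{proof}
Let $T$ be finite. At a state $\bx_t$ reached by the myopic policy, let $n$ be an optimal action and put $\delta=x_t^{(\hat u_t)}-x_t^{(n)}$. Proposition~\ref{prop:mlr} and~\eqref{eq:sep} give $\theta F_t(\delta)\le\delta'R$. By Lemma~\ref{lem:exchange} and $R\ge0$,
\[
V_t(\bx_t)-W_t(\bx_t,\hat u_t)\le(\theta^{-1}-1)\,\delta'R\le(\theta^{-1}-1)\,R'x_t^{(\hat u_t)}.
\]
Multiply by $\beta^t$, take expectations under the myopic policy, and sum over $t$. The left side telescopes to $J^*-\hat J$, and the right side sums to $(\theta^{-1}-1)\hat J$. For $\beta<1$ we may let $T\to\infty$.
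\end{proof}

\begin{theorem}\label{thm:counter}
For every $\theta\in(0,1)$ and $\beta\in(0,1]$ there is an ordered, $\theta$-separated instance with two projects, four states and two symbols that satisfies~\eqref{eq:W3} and~\eqref{eq:W4}, and whose myopic policy is not optimal for any horizon $T\ge1$. This includes $T=\infty$ when $\beta<1$.
\end{theorem}
\begin{proof}
Fix $\theta<\alpha<\ell<1$ and $0<\tau<1/2$ with $\ell(1+2\tau)<1$. Let $v>0$ be small and put $r=\alpha\beta v$. The constants in $O(\cdot)$ below do not depend on $v$ or $T$. Take
\[
A=\begin{pmatrix}
\frac12&\frac12&0&0\\[2pt]
\frac{1-v}2&\frac{1-v}2&v&0\\[2pt]
\frac{1-v}2&\frac{1-v}2&v&0\\[2pt]
(1-2v)(\frac12-\tau)&(1-2v)(\frac12+\tau)&2v&0
\end{pmatrix},\quad
B=\begin{pmatrix}1&0\\1&0\\ \ell&1-\ell\\ \ell&1-\ell\end{pmatrix},\quad
R=\begin{pmatrix}0\\r\\1\\2\end{pmatrix},
\]
with $x_0^{(1)}=(\frac12,\frac12,0,0)'$ and $x_0^{(2)}=(\frac12-\tau,\frac12+\tau,0,0)'$. Comparing ratios of entries shows that $A$ and $B$ are TP2 and that~\eqref{eq:W4} holds.

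\emph{Order.} The vectors $z(p)=(\frac{1-p}2,\frac{1-p}2,p,0)'$ are MLR-increasing in $p$, and
\[
A'z(p)=z\big(v(1+p)/2\big),\qquad R'z(p)=r/2+(1-r/2)p.
\]
Conditioning $z(p)$ on symbol $2$ gives $z(1)$. Conditioning on symbol $1$ gives $z(\phi(p))$, where $\phi(p)=\ell p/(1-(1-\ell)p)$. Also $A'x_0^{(n)}=z(p_n)$ with $p_1=v/2$ and $p_2=v(\frac12+\tau)$. All information states after slot $0$ thus have the form $z(p)$, so the instance is ordered.

We have $(A')^2e_1=z(p_1)$ and $(A')^2e_4=z(p_2+O(v^2))$. Since $\ell(1+2\tau)<1$, for small $v$ we get $\phi(p_2+O(v^2))<p_1$. This proves~\eqref{eq:W3} with $K=2$.

\emph{Separation.} For $i=1$ the series in~\eqref{eq:sep} equals $(1-r/2)\beta v/(1-\beta v/2)$, which is at most $r/\theta$ for small $v$. For $i=2$ it is zero. For $i=3$ it is $O(v)$, while the left side is $1$.

\emph{The first action.} The quantity $G_1((z(0),z(0)),u)$ does not depend on $u$. By Lemma~\ref{lem:sens}, raising one project from $z(0)$ to $z(p)$ changes $G_1$ by at most $vp$. Hence, for some constant $C$,
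\[
V_1(z(p),z(\tilde p))=C+(1-r/2)\max(p,\tilde p)+O\big(v(p+\tilde p)\big).
\]
Schedule project $n$ in slot $0$, and let $l$ be the other project. With probability $(1-\ell)p_n$ the maximum becomes $1$. Otherwise it is $p_l$, because $\phi(p_n)<p_l$. Its mean is therefore $(1-\ell)p_n+p_l-(1-\ell)p_1p_2$. The mean of $p+\tilde p$ is $p_1+p_2=O(v)$. It follows that
\[
W_0(\bx_0,1)-W_0(\bx_0,2)=-\tau r+\beta(1-r/2)\ell(p_2-p_1)+O(v^2)=\beta\tau(\ell-\alpha)v+O(v^2).
\]
For small $v$ this is positive, uniformly in $T$. The myopic policy schedules project $2$.
\end{proof}

Theorem~\ref{thm:counter} disproves the conjecture. The next theorem shows that the failure cannot be repaired by another efficient policy.

\begin{theorem}\label{thm:pspace}
Fix $\theta\in(0,1)$. On ordered, $\theta$-separated instances with two projects, deciding whether $\hat J=J^*$ is PSPACE-complete. Computing an optimal first action, or computing $J^*$, is PSPACE-hard.
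\end{theorem}
\begin{proof}
With unnormalized information states, both $J^*$ and $\hat J$ can be evaluated by a depth-first traversal of the history tree, using rationals of polynomial length. This gives membership in PSPACE.

For hardness we may assume that $\theta$ is rational and at least $1/2$, since increasing $\theta$ shrinks the class. Put
\[
\ell=\frac{1+\theta}2,\qquad\gamma=\frac{1-\theta}{10}.
\]
Take a game as in Lemma~\ref{lem:game}, and let $\sigma$ be the sum of all entries of all its vectors.

\emph{Step 1: vectors become factors close to one.} Let $H$ be the least integer above $6\sigma I/(1-\ell)$, and set $a_i=1+(H+i)\,I!$ for $0\le i\le I$. As in G\"odel's coding of sequences, these integers are pairwise coprime: a prime dividing two of them divides their difference, hence divides $I!$, which is impossible. The map
\[
g(v)=\prod_{i=1}^I(a_i/a_0)^{v(i)}
\]
is therefore injective on nonnegative integer vectors. It turns sums into products, and $g\ge1$. Define
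\[
r_k(c)=g(v_k(c))^2\quad(1\le k\le L),\qquad D=\prod_{k=1}^L\max_cr_k(c),\qquad r_0(c)=1/D.
\]
Since $a_i/a_0\le1+I/H$, we have $1<D\le e^{2\sigma I/H}$, and so
\begin{equation}\label{eq:D}
\ell D^3<1.
\end{equation}

\emph{Step 2: the search instance.} Let $T=2L+1$, $p_1=D/(1+D)$ and $p_2=1/2$. The initial masses are $(D\mu,\mu)$, where $\mu=1/(2+2D)$. For $0\le k\le L$, \emph{block} $k$ consists of slots $2k$ and $2k+1$. Set
\[
\ell_{2k}(c)=\ell,\qquad\ell_{2k+1}(c)=\ell\,r_k(c).
\]
These numbers lie in $(0,1)$ by~\eqref{eq:D}. Let $\bar r_k=(r_k(0)+r_k(1))/2$. Let $\alpha_k=\gamma^k$ for $k\le L$, and $\alpha_{L+1}=-\gamma^{L+1}$. The rewards are
\begin{equation}\label{eq:weights}
w_{2k}=\alpha_k-\alpha_{k+1}\ell\bar r_k+\zeta\,\one\{k=0\},\qquad w_{2k+1}=\alpha_k/\ell-\alpha_{k+1},
\end{equation}
where $\zeta\ge0$ is chosen in Step 5.

Apart from $\zeta$, these two rewards are within $\gamma^{k+1}$ of $\gamma^k$ and $\gamma^k/\ell$, respectively. As $\ell\ge3/4$ and $\gamma\le1/20$, the rewards after block $k$ total at most $3\gamma^{k+1}$. Moreover $1-\theta/\ell\ge5\gamma$. Hence
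\begin{equation}\label{eq:evenodd}
w_{2k}\ge(1-\gamma)\gamma^k\ge\theta(1/\ell+4\gamma)\gamma^k\ge\theta\sum_{s>2k}w_s,
\qquad w_{2k+1}>\sum_{s>2k+1}w_s.
\end{equation}
So~\eqref{eq:wsep} holds, and we obtain an ordered, $\theta$-separated instance.

\emph{Step 3: each block uses both projects.} In this instance, the lower bound in Lemma~\ref{lem:exchange} is a nonnegative multiple of $w_t-\sum_{s>t}w_s$. By~\eqref{eq:evenodd}, the myopic action is therefore optimal in every odd slot. For either first action, we may restrict attention to policies that are myopic in odd slots and stay after an ACK. The myopic policy is one of them.

We claim that, while all answers are NAK, such a policy schedules each project once per block. If this has held so far, then $m_1/m_2\in[D^{-1},D^3]$ at the start of the current block. The first slot multiplies the scheduled mass by $\ell$. By~\eqref{eq:D} it becomes the strictly smaller mass, so the second slot goes to the other project. This proves the claim by induction.

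The only remaining choice in block $k$ is which project goes second and so receives the extra factor $r_k$. For $k\ge1$, regard that project as the bin named in round $k$, and the coin of slot $2k+1$ as the coin of that round. The other coins serve only as randomization. After block $0$, our policies are thus exactly the strategies of the balancing game.

\emph{Step 4: the loss telescopes.} Let $S_k=m_1(2k)+m_2(2k)$. Suppose that block $k$ starts with masses $m_u,m_{\bar u}$ and schedules $u$ first. Its loss is $w_{2k}m_{\bar u}+w_{2k+1}\ell m_u$, and the conditional mean of $S_{k+1}$ is $\ell m_u+\ell\bar r_km_{\bar u}$. Leaving out the term in $\zeta$, \eqref{eq:weights} gives
\[
w_{2k}m_{\bar u}+w_{2k+1}\ell m_u+\alpha_{k+1}(\ell m_u+\ell\bar r_km_{\bar u})=\alpha_kS_k
\]
for either choice of $u$. Summing over the blocks yields
\begin{equation}\label{eq:loss}
\mathcal L=S_0+\zeta\,m_{\bar u_0}(0)+\gamma^{L+1}\,\E S_{L+1}.
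\end{equation}

\emph{Step 5: the first action.} Let $P_n$ be the value of $g$ on the final sum in bin $n$. Then $P_n\ge1$. The product $P=P_1P_2$ depends only on the coins, and $P\le\sqrt D$. The numbers $P_1$, $P_2$ and $\sqrt D$ are integer multiples of $a_0^{-\sigma}$. Put
\[
\kappa=(\gamma\ell)^{L+1},\qquad\eta=2^{-L-1}a_0^{-2\sigma},\qquad\Delta=\E[D+P^2/D-2P].
\]
We have $\Delta=\E(\sqrt D-P/\sqrt D)^2\ge(\sqrt D-1)^2>\eta$. Choose
\[
\zeta=\kappa(\Delta-\eta)/(D-1)>0.
\]
Both $\E P$ and $\E P^2$ are products of one-round averages, so the whole instance can be computed in polynomial time.

If $u_0=1$, then $S_{L+1}=\ell^{L+1}\mu\,(DP_1^2+P_2^2/D)$. The function $y\mapsto Dy+P^2/(Dy)$ is increasing for $y\ge1$, so the best outcome for every sequence of coins is $P_1=1$. The myopic policy starts with project $1$ and achieves this outcome. Indeed, $m_1/m_2\ge D>1$ at the start of each block, so project $2$ always goes second. By~\eqref{eq:loss}, the least loss with $u_0=1$ is the myopic loss
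\[
\mathcal L_1=S_0+\zeta\mu+\kappa\mu\,\E[D+P^2/D].
\]

If $u_0=2$, then $S_{L+1}=\ell^{L+1}\mu\,(P_1^2+P_2^2)$. The least loss is now
\[
\mathcal L_2=S_0+\zeta D\mu+\kappa\mu\,(2\,\E P+\Gamma),\qquad\Gamma=\min\E(P_1-P_2)^2,
\]
where the minimum is over strategies of the game. Therefore
\[
\mathcal L_2-\mathcal L_1=\kappa\mu\,(\Gamma-\eta).
\]

If the game is winnable, then $\Gamma=0$. Project $2$ is the only optimal first action, and $\hat J<J^*$. If it is not winnable, every deterministic strategy has a sequence of coins with $P_1\ne P_2$, because $g$ is injective. Then $\Gamma\ge2^{-L}a_0^{-2\sigma}=2\eta$. Project $1$ is the only optimal first action, and $\hat J=J^*$. Since PSPACE is closed under complement and $\mathcal L_1$ is explicit, all three hardness claims follow.
\end{proof}

\subsection{Discussion}
\subsubsection{Comparison}
The example in Theorem~\ref{thm:counter} meets the first four items of Wang's assumption exactly as they are stated. The instances in Theorem~\ref{thm:pspace} contain a clock, so their number of states grows, and we do not claim~\eqref{eq:W3} or~\eqref{eq:W4} for them. They have instead the ordering property that these two conditions were introduced to secure. Theorems~\ref{thm:guarantee} and~\ref{thm:pspace} concern the same ordered class, and differ only in whether $\theta=1$ or $\theta<1$.

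\subsubsection{Bounds}
Theorem~\ref{thm:pspace} is about exact optimality, and the gap in its proof is exponentially small. Theorem~\ref{thm:guarantee} rules out a large gap when $\theta$ is near $1$. With no separation at all, however, order does not give the myopic policy even a constant fraction of the optimum.

\begin{proposition}\label{prop:sqrt}
For every perfect square $N\ge4$ there is an ordered instance with $J^*>0$ and $\hat J\le8J^*/\sqrt N$.
\end{proposition}
The proof is in Appendix~\ref{ap:props}.

\section{Optimality Extension}\label{sec:ext}

We now allow arbitrary hidden Markov projects. The myopic policy turns out to be optimal in a different sense: no efficient policy has a better worst-case guarantee.

\subsection{Assumptions}
In this section $A$ and $B$ are arbitrary stochastic matrices, $R\ge0$, and $N\ge2$ is fixed. A \emph{polynomial-time policy} is an algorithm, possibly randomized, that computes the next action from the instance and the history in polynomial time.

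We use the theorem of Guruswami and Lee on rainbow colorings of $Qk$-uniform hypergraphs, with $Q=2$ and $k=N$.

\begin{proposition}[\cite{GL18}]\label{prop:GL}
Fix $N\ge2$ and $\epsilon>0$. Given a hypergraph whose edges have at most $2N$ vertices, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item \emph{Yes:} the vertices can be colored with $N$ colors so that every edge contains every color.
\item \emph{No:} every set containing at least an $\epsilon$ fraction of the vertices contains an edge.
\end{itemize}
\end{proposition}

In the Yes case, $N$ disjoint sets each meet all the edges. In the No case, even one such set must contain almost every vertex.

\subsection{Optimality}
Let the hypergraph have vertices $1,\dots,\nu$ and edge set $\mathcal E$. Put
\[
L=\lceil|\mathcal E|/\epsilon\rceil,\qquad q=\lceil NL\nu/\epsilon\rceil,\qquad J_0=L\nu/q,
\]
so that $NJ_0\le\epsilon$. Time is divided into epochs $k=0,\dots,L$. Each epoch has $\nu$ \emph{vertex slots} followed by $N$ \emph{key slots}.

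Each project holds a hidden register $K_k\in\mathbb Z_q$, with $K_0=0$. For epoch $k$ it draws an edge $f_k\in\mathcal E$, an increment $U_k\in\mathbb Z_q$ and pads $Z_{k,1},\dots,Z_{k,\nu}\in\mathbb Z_q$. All draws are uniform and independent. The project behaves as follows.
\begin{itemize}
\item If scheduled in vertex slot $v$, it shows $Z_{k,v}$. It pays one unit of discounted reward if $K_k=v$, and nothing otherwise.
\item If scheduled in a key slot, it shows $f_k$ and $(U_k+Z_{k,v})_{v\in f_k}$, and pays nothing.
\item At the end of the epoch it sets $K_{k+1}=K_k+U_k$.
\end{itemize}
An increment can be decoded from any one pad on its edge, and the register requires all past increments. This is the standard sharing of a secret along an AND of ORs~\cite{BL88}. The point of the timing is that the edge is announced only after the chance to read its pads has passed.

This is an instance of Section~\ref{sec:model} of polynomial size. The state at time $t$ stores $t$, the current $K_k$, $f_k$ and $U_k$, the at most $2N$ pads on $f_k$, and the symbol produced in slot $t-1$. The matrix $B$ outputs that symbol. The other pads are drawn when needed and then forgotten. A paying state has $R=\beta^{-t}$. All projects have the same initial distribution.

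The $NL$ registers of epochs $1,\dots,L$ are independent and uniform. In particular, staying with one project earns $J_0$.

\begin{lemma}\label{lem:gap}
In the Yes case, $J^*\ge(1-\epsilon)NJ_0$. In the No case, $J^*\le(1+2N\epsilon)J_0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:gap}.
\end{proof}

So it is hard to tell whether almost all the reward of all projects can be collected, or whether observations are almost worthless.

\begin{theorem}\label{thm:approx}
Fix $N\ge2$. On every instance, $\hat J\ge J^*/N$. For every constant $\rho\in(1/N,1]$, the following hold even when all initial distributions are equal.
\begin{enumerate}
\item It is NP-hard to compute a number in $[\rho J^*,J^*]$.
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy earns at least $\rho J^*$ on every instance.
\end{enumerate}
\end{theorem}
\begin{proof}
The largest of the numbers $R'x_t^{(n)}$ is at least their average. The laws of the hidden states do not depend on the policy, and $R\ge0$. Hence
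\[
\hat J\ge\frac1N\sum_t\beta^t\sum_n\E R(s_t^{(n)})\ge\frac{J^*}N.
\]
Choose a rational $\epsilon>0$ with $\rho(1-\epsilon)N>1+2N\epsilon$. By Lemma~\ref{lem:gap}, a number in $[\rho J^*,J^*]$ separates the two cases of Proposition~\ref{prop:GL}. This proves the first claim.

The value of a policy as in the second claim would separate the two cases by a constant multiple of $J_0\ge1/q$. A single run earns at most $T+1$. Polynomially many simulated runs would therefore decide the case with high probability.
\end{proof}

\begin{remark}
The theorem remains true if the scheduler also sees its rewards. Until the first unit is collected, such a policy acts like one that assumes all rewards were zero. The units after the first contribute at most $\binom{NL}2(\nu/q)^2\le\epsilon NJ_0$ in expectation. So the bound in the No case becomes $(1+3N\epsilon)J_0$.
\end{remark}

\subsection{Extension to Multiple Projects per Slot}
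Suppose that $M$ projects are scheduled and observed in each slot, and that their rewards are added. The myopic policy takes the $M$ largest values of $R'x_t^{(n)}$.

\begin{theorem}\label{thm:multi}
For all fixed $1\le M<N$, Theorem~\ref{thm:approx} holds with $M/N$ in place of $1/N$.
\end{theorem}
\begin{proof}
The $M$ largest of $N$ numbers make up at least $M/N$ of their sum, which gives the guarantee. For hardness use the same instance. The bound in the Yes case still holds. In the No case, the only change in Appendix~\ref{ap:gap} is that the fractions $a_k^n$ sum over $n$ to $M$ instead of $1$. This gives $J^*\le(M+2N\epsilon)J_0$, and we conclude as before.
\end{proof}

\section{Conclusion}\label{sec:con}

For ordered hidden Markov projects, Wang's reward separation marks the exact point at which a problem solved by the myopic policy becomes PSPACE-complete. For general projects, the elementary guarantee of the myopic policy is the best that an efficient policy can have, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both hardness results hold for a fixed number of projects, and so are caused by the imperfect observation. We leave open the best polynomial-time guarantee for totally positive projects without reward separation, and the complexity of the problem under~\eqref{eq:W3}.

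\appendices

\section{Proof of Lemma~\ref{lem:sens}}\label{ap:sens}
For each action the immediate rewards differ by $0$ or by $\delta'R\ge0$. The bounds on $V_t$ therefore follow from those on $G_t$. We prove the latter by backward induction, starting from $G_T=F_T=0$.

Let $t<T$. We couple the two next joint states so that they differ only in project $l$, where they are MLR-ordered. If $u\ne l$, use the same observation in both systems; Proposition~\ref{prop:mlr} gives $A'x^{(l)}\ge_rA'\tilde x^{(l)}$. If $u=l$, the two laws of the observation satisfy $B'A'x^{(l)}\ge_rB'A'\tilde x^{(l)}$. They are stochastically ordered, so we can draw symbols $m\ge\tilde m$ from them. Then $\Phi(x^{(l)},m)\ge_r\Phi(\tilde x^{(l)},\tilde m)$.

In both cases the new difference $\delta_+$ has mean $A'\delta$. By the induction hypothesis and the linearity of $F_{t+1}$,
\[
0\le G_t(\bx,u)-G_t(\tilde\bx,u)\le\beta\,\E[\delta_+'R+F_{t+1}(\delta_+)]=\beta\,\delta'AR+\beta F_{t+1}(A'\delta)=F_t(\delta).
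\]

\section{Proofs of Propositions~\ref{prop:clock}--\ref{prop:sqrt}}\label{ap:props}

\subsection{Proof of Proposition~\ref{prop:clock}}
Use states $(t,i)$ for $0\le t\le T$, together with one absorbing state of reward zero. Order them with the absorbing state lowest, followed by the layers $T,T-1,\dots,0$, each in its original order. For $t<T$, layer $t$ moves to layer $t+1$ according to $A_t$. Layer $T$ moves to the absorbing state.

Give each layer its own symbols, with the groups of symbols ordered like the layers. Layer $t+1$ emits according to $B_t$. Layer $0$ and the absorbing state each emit one dummy symbol; the observation in slot $T$ is never used. Two rows from the same layer are MLR-ordered by hypothesis. Two rows from different layers are equal, or have disjoint supports in the correct order. So $A$ and $B$ are TP2.

Set $R(t,i)=\beta^{-t}w_t(i)+C_t$. Condition~\eqref{eq:sep} says that $\tilde R=R-\theta\sum_{k\ge1}\beta^kA^kR$ is nondecreasing. The sum is finite, and
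\[
\tilde R(t,i)=\beta^{-t}\Big(w_t-\theta\sum_{s>t}A_t\cdots A_{s-1}w_s\Big)(i)+C_t-\theta\sum_{s>t}\beta^{s-t}C_s.
\]
Both $R$ and $\tilde R$ are nondecreasing within each layer. For $t=T,\dots,0$ in turn, let $C_t$ be the least nonnegative integer that makes each of them, on layer $t$, at least its maximum on the lower states. Each $C_t$ is at most $(T+2)\max_{s>t}C_s$ plus a number of polynomial bit length, so all of them have polynomial bit length.

In slot $t$ every project is in layer $t$. The constants $C_t$ therefore do not affect any comparison of actions.

\subsection{Proof of Proposition~\ref{prop:search}}
A project that has answered ACK is certainly good, so staying with it earns the largest possible reward. The other project is good with probability less than one, so the myopic policy stays.

Compare the policy with a scheduler who knows both types. Reward is lost in slot $t$ exactly when one project is good and the scheduled one is bad. This can happen only before the first ACK. Given the coins, $m_n(t)$ is the probability that only project $n$ is good and that all answers before slot $t$ are NAK. This gives the formula for $\mathcal L$. By Bayes' rule, $m_1(t)/m_2(t)$ is the ratio of the two posterior odds of being good, which gives the last claim.

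\subsection{Proof of Proposition~\ref{prop:sqrt}}
Let $N=h^2$, $q=1/(4h)$ and $T=N+2h$. The states are pairs $(t,i)$ of a time $t\le T$ and a type $i\in\{1,2,3\}$, in lexicographic order. Each project starts in layer $0$ with type distribution
\[
x=\big(1-1/h,\ (1-q)/h,\ q/h\big)'.
\]
The layer increases by one in each slot. Types are preserved, except that type $2$ becomes type $1$ on leaving layer $N$. Layer $T$ moves to $(T,3)$. State $(t,i)$ emits $(t,\one\{i\ge2\})$, and $R$ is the indicator of $(T,3)$.

Both $A$ and $B$ are nondecreasing deterministic maps, and hence TP2. Up to time $N$, the possible distributions of the type are $e_1\le_rx\le_r(0,1-q,q)'$. Later they are supported on $\{1,3\}$. So the instance is ordered. Below we omit the common factor $\beta^T$.

Consider the policy that tests each project once in the first $N$ slots, and uses the next $2h$ slots to retest those found to have type at least $2$. Their number $Z$ has mean $h$ and variance at most $h$. Since $(Z-2h)^+\le(Z-h)^2/(4h)$, we have $\E\min(Z,2h)\ge h-1/4$. Each retest finds type $3$ with probability $q$, independently. Hence
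\[
J^*\ge\E\big[1-(1-q)^{\min(Z,2h)}\big]\ge q(1-hq)(h-1/4)\ge qh/2.
\]

During the first $N$ slots, the myopic policy stays with the first project found to have type at least $2$. At time $N$, at most one project has probability $q$ of type $3$, and the others have probability at most $q/h$. A project keeps this probability until it is next scheduled. A union bound over the remaining $2h+1$ slots gives $\hat J\le q+(2h+1)q/h\le4q$.

\section{Proof of Lemma~\ref{lem:game}}\label{ap:game}
We reduce from the truth of a quantified Boolean formula in conjunctive normal form with three literals per clause, which is PSPACE-complete~\cite{SM73}. There is one coordinate for each variable and one for each clause. For a literal $a$, let $\chi(a)$ record its number of occurrences in each clause. Call a round \emph{fixed} if its two vectors are equal. The rounds are as follows.
\begin{enumerate}
\item The first round is fixed, with $1$ in every clause coordinate and $0$ elsewhere.
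\item The variables come next, in the order of quantification. An existential variable $z$ has the two fixed rounds $e_z+\chi(z)$ and $e_z+\chi(\neg z)$. A universal variable $z$ has a round with the vectors $e_z+2\chi(z)$ and $e_z+2\chi(\neg z)$, followed by the fixed round $e_z+\chi(z)+\chi(\neg z)$.
\item Finally, each clause $j$ has two fixed rounds $e_j$.
\end{enumerate}

By symmetry, the first round may be put in bin $2$. Consider the sum in bin $1$ minus the sum in bin $2$. Its coordinate $z$ vanishes exactly when the two rounds of $z$ go to opposite bins, so a winning strategy always places them that way. Their joint contribution is then $\pm(\chi(z)-\chi(\neg z))$. Call $z$ true if the sign is $+$. For an existential variable, the player chooses the sign. For a universal variable, whichever bin the player names, the two values of the coin give the two signs.

If clause $j$ has $t_j$ true literals, then just before its last two rounds its coordinate equals $-1+t_j-(3-t_j)=2t_j-4$. Those rounds can add $-2$, $0$ or $2$. The coordinate can therefore be brought to zero exactly when $t_j\ge1$. Hence the game is winnable exactly when the formula is true.

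\section{Proof of Lemma~\ref{lem:gap}}\label{ap:gap}
A superscript $n$ indicates the project to which a draw belongs.

\subsection{The Yes case}
Give vertex slot $v$ to the project whose index is the color of $v$, and give the $n$th key slot to project $n$. Every edge contains every color, so the scheduler decodes every increment. It therefore knows all registers at the start of each epoch.

Follow this rule until the first epoch in which some register lies in $\{1,\dots,\nu\}$, and collect that unit. The $NL$ registers are independent and uniform, and $NJ_0\le\epsilon$. Hence
\[
J^*\ge1-(1-\nu/q)^{NL}\ge NJ_0-(NJ_0)^2/2\ge(1-\epsilon)NJ_0.
\]

\subsection{The No case}
It suffices to bound the value $J$ of a deterministic policy. Say that project $n$ is \emph{missed} in epoch $k$ if it is scheduled in none of the vertex slots $v\in f_k^n$. Let $C_k^n$ be the event that it is missed in no epoch before $k$. Let $a_k^n$ be the fraction of the vertex slots of epoch $k$ given to project $n$, so that $\sum_na_k^n=1$. Epoch $0$ pays nothing. Fix $n$ and $1\le k\le L$.

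\emph{A missed project stays unpredictable.} For $j<k$ and $c\in\mathbb Z_q$, consider the measure-preserving bijection
\[
U_j^n\mapsto U_j^n+c,\qquad Z_{j,v}^n\mapsto Z_{j,v}^n-c\quad(v\in f_j^n),
\]
which fixes all other draws. Suppose that $n$ is first missed in epoch $j$. The altered pads are never shown, the symbols in the key slots are unchanged, and no symbol depends on a register. By induction over the slots, the map changes no observation and no action. It does, however, add $c$ to $K_k^n$.

Fix a vertex slot of epoch $k$. The event that $n$ is first missed in epoch $j$ and is scheduled in that slot is invariant under all these maps. So $K_k^n$ is uniform on that event. Summing over $j$ and over the slots, the expected reward from project $n$ in epoch $k$ outside $C_k^n$ is
\[
\frac\nu q\,\E\big[(1-\one_{C_k^n})\,a_k^n\big].
\]

\emph{A tracked project pays at most its total reward.} The increment $U_{k-1}^n$ first affects an observation after the vertex slots of epoch $k-1$. It is therefore independent of the pair $(C_k^n,K_{k-1}^n)$, and $K_k^n$ is uniform on $C_k^n$. The expected reward from project $n$ in epoch $k$ on this event is thus at most $(\nu/q)\Pr(C_k^n)$.

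Adding the two bounds and summing over projects and epochs gives
\begin{equation}\label{eq:no}
J\le\frac\nu q\sum_{k=1}^L\Big(1+\sum_{n=1}^N\E\big[\one_{C_k^n}(1-a_k^n)\big]\Big).
\end{equation}

\emph{Tracking uses almost every slot.} Let $D_k^n=C_k^n\cap\{1-a_k^n\ge\epsilon\}$. On this event, the vertex slots not given to project $n$ contain an edge. That set of slots and the event $D_k^n$ are determined by draws other than $f_k^n$, because $f_k^n$ is shown only later. Given $D_k^n$, the project is therefore missed in epoch $k$ with probability at least $1/|\mathcal E|$.

A project is missed for the first time at most once, so $\sum_k\Pr(D_k^n)\le|\mathcal E|$. Consequently
\[
\sum_{k=1}^L\E\big[\one_{C_k^n}(1-a_k^n)\big]\le\epsilon L+|\mathcal E|\le2\epsilon L.
\]
Substituting into~\eqref{eq:no} gives $J\le(1+2N\epsilon)J_0$.

\end{document}
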